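# Lifting variational inclusions in $\mathbb R^n$ to monotone affine variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which maximal monotone mappings $M$ of $\mathbb R^n$ arise, by eliminating auxiliary variables, from a variational inequality for a monotone affine mapping over a polyhedron. The graph of $M$ must be a finite union of polyhedra, but this is not enough. We give necessary and sufficient additional conditions, which concern the pairs of points at which monotonicity holds with equality. They are automatic when $M$ is strongly or inverse-strongly monotone. They can fail for a subdifferential in $\mathbb R^2$ and for a piecewise affine monotone mapping of $\mathbb R^3$. As an application, a convex piecewise linear-quadratic function is the value function of a convex quadratic program if it is strongly convex or everywhere differentiable, but not in general. We also represent piecewise affine strict contractions exactly by nonexpansive absolute value equations.

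## 1. Introduction

Given $A:\mathbb R^n\to\mathbb R^n$ and a maximal monotone mapping $M:\mathbb R^n\to2^{\mathbb R^n}$, consider the variational inclusion
$$0\in Ax+Mx.\tag{1.1}$$
When $M$ is the normal cone of a closed convex set, this is a classical variational inequality. In [1], a strong convergence theorem in Hilbert space is extended from such inequalities to (1.1), with $A$ inverse-strongly monotone. We ask how much larger the class of inclusions is once auxiliary variables are allowed.

**Definition 1.1** A *lift* of $M$ is a polyhedron $K\subset\mathbb R^n\times\mathbb R^k$ together with a monotone affine mapping $F$ of $\mathbb R^{n+k}$, such that $v\in Mx$ if and only if some $u=(x,z)\in K$ satisfies
$$\langle Fu-(v,0),\,u'-u\rangle\ge0,\qquad\forall u'\in K.\tag{1.2}$$
Its *size* is the number of linear inequalities describing $K$.

A lift turns (1.1), for every $A$ at once, into the classical variational inequality for $u\mapsto Fu+(Ax,0)$ over $K$. For monotone affine $A$ this is a monotone mixed linear complementarity problem, for which pivoting and interior point methods are available [2].

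**Special Cases**

(1) If $M$ is a monotone affine mapping plus the normal cone of a polyhedron, it has a lift with $k=0$.

(2) Let $Q$ be a convex quadratic function, let $K$ be a polyhedron, and let
$$f(x)=\min\{Q(x,z):(x,z)\in K\}\tag{1.3}$$
be proper, with $\min\emptyset=+\infty$. Then $K$ and $\nabla Q$ form a lift of $\partial f$.

(3) If $K$ may be any closed convex set, every $M$ has a representation (1.2), even in Hilbert space. This is a form of Fitzpatrick's convex representation [3]; see Remark 3.1. Juditsky and Nemirovski [4] developed a calculus of related conic representations.

A mapping with a lift is polyhedral in Robinson's sense [5]: its graph is a finite union of polyhedra. Our subject is the converse.

Eaves and Lemke [6] converted piecewise linear equations into linear complementarity problems. Hempel, Goulart and Lygeros [7] obtained every continuous piecewise affine mapping from a parametric program. These constructions do not provide the monotone coupling of $x$ and $v$ in (1.2). A closely related question is whether every convex piecewise linear-quadratic function [8] is given by a quadratic program, the form used for computation in [9]. We know of no earlier answer to either question for $n\ge2$.

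In this paper, we characterize the maximal monotone mappings of $\mathbb R^n$ that have a lift (Theorem 3.1). They include all polyhedral ones that are strongly or inverse-strongly monotone (Theorem 3.2). The converse fails in the plane, and even under strong monotonicity the size of a lift cannot be bounded in terms of the number of pieces (Theorem 3.3). Section 4 treats quadratic programs and nonexpansive mappings. The main outside tool is the folding theorem of Zalgaller and Krat [10, 11]. Our existence results give no upper bound on the size.

## 2. Preliminaries

Throughout, $M$ is maximal monotone on $\mathbb R^n$ and $G$ is its graph. For $a=(x,v)$ and $h=(y,\zeta)$, put
$$q(a)=\langle x,v\rangle,\qquad q(a,h)=\tfrac12\big(\langle x,\zeta\rangle+\langle y,v\rangle\big).$$
Monotonicity says that $q(a-b)\ge0$ for $a,b\in G$. The symbol $\Delta$ denotes the difference of two values of a variable.

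Polyhedra are closed and convex, and $\operatorname{rec}P$ is the recession cone of $P$. A single-valued polyhedral mapping is called *piecewise affine*; it is continuous. A function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra on each of which it is a polynomial of degree at most two. For a proper convex function, this property passes to the conjugate and makes the subdifferential polyhedral [8, 11.14 and 12.30].

We use the following *convexity test*. Suppose a continuous function on a full-dimensional polyhedron is a convex quadratic on each cell of a finite subdivision, and its normal derivative has a nonnegative jump across every interior facet. Then it is convex, and it is strongly convex if all the pieces are. To see this, restrict it to generic segments and use continuity.

**Lemma 2.1** (Minty; see [8, Chapter 12]) *The maximal monotone graphs are exactly the sets*
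$$G=\{\tfrac12(p+Tp,\;p-Tp):p\in\mathbb R^n\}$$
*with $T$ nonexpansive. If $a,b$ correspond to $p,p'$, then*
$$4q(a-b)=\|p-p'\|^2-\|Tp-Tp'\|^2.\tag{2.1}$$
*Moreover, the closure of $\operatorname{dom}M$ is convex.*

We call $T$ the *Minty map* of $M$. The parametrization is bi-Lipschitz. Suppose that $G$ is a union of nonempty polyhedra $P_1,\dots,P_m$. Then $T$ is piecewise affine, and every piecewise affine mapping on $G$ is Lipschitz. The *horizon graph*
$$G^\infty=\bigcup_i\operatorname{rec}P_i$$
is maximal monotone, with Minty map $p\mapsto\lim_{s\to\infty}T(sp)/s$.

**Definition 2.1** Points $a,b\in G$ form a *null pair* if $q(a-b)=0$. A *null chain* of length $k$ is a sequence $a_0,\dots,a_k$ in $G$ whose consecutive terms form null pairs. We say that $G$ has *finite null diameter* if, for some $N$, any two points joined by a null chain are joined by one of length at most $N$.

The segment joining a null pair lies in $G$. Indeed, $T$ preserves the distance between the corresponding parameters, so it is affine on the segment between them.

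**Definition 2.2** A *folding* of $M$ is a mapping $w$ from $G$ to a Euclidean space such that $G$ is a finite union of polyhedra, called pieces, on each of which $w$ is affine and
$$\|w(a)-w(b)\|^2=q(a-b).$$

**Lemma 2.2** *A folding satisfies $\|w(a)-w(b)\|^2\le q(a-b)$ for all $a,b\in G$. The function $q-\|w\|^2$ is affine on each piece.*

**Proof** By (2.1), the mapping $p\mapsto(Tp,2w)$ is isometric on each of finitely many polyhedra covering $\mathbb R^n$. It is therefore nonexpansive, which gives the inequality. Along any segment in a piece, $q$ and $\|w\|^2$ have the same quadratic coefficient. ∎

**Lemma 2.3** (Zalgaller [10], Krat [11]; see also [12]) *Let $Y$ be a finite simplicial complex with edge lengths that make every simplex a nondegenerate Euclidean simplex. There is a continuous mapping from $Y$ to a Euclidean space that is an affine isometry on each simplex of some finite subdivision.*

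**Definition 2.3** Let $X$ be a finite union of polyhedral cones. A *gluing system* on $X$ is a finite family $\Psi$ of linear bijections $\varphi:D_\varphi\to D'_\varphi$ between polyhedral cones in $X$, closed under inversion, such that the union of their graphs is an equivalence relation on $X$.

The class $[\xi]$ of each point is then finite.

**Lemma 2.4** *Given a gluing system, $X$ is the support of a simplicial fan such that every $D_\varphi$ is a union of cones of the fan and $\varphi$ maps each of these onto a cone of the fan. Generators of the rays can be chosen so that each $\varphi$ maps generators to generators.*

**Proof** We use induction on $d=\dim X$, the case $d=0$ being trivial. Start with any simplicial fan on $X$ in which all $D_\varphi$ are unions of cones. Let $Z$ be the union of its cones of dimension less than $d$, and put
$$X'=\bigcup_\varphi\varphi(Z\cap D_\varphi),\qquad O=X\setminus X'.$$
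Both sets are unions of classes, and $\dim X'<d$.

A point $\xi\in O$ lies in a relatively open $d$-cone $\sigma$. A member of $\Psi$ defined at one point of $\sigma$ is defined on all of $\bar\sigma$. For each such $\varphi$, let $\sigma_\varphi$ be the relatively open $d$-cone containing $\varphi\xi$. The sets
$$\{\eta\in\sigma:\varphi\eta\in\sigma_\varphi\text{ for all these }\varphi\}$$
form a finite partition of $O$ into convex sets open in $X$. They are thus the components of $O$. Their closures are pointed polyhedral cones whose proper faces lie in $X'$.

If $\varphi$ is defined on a component $U$, it maps $U$ into a component $U'$. The same argument for $\varphi^{-1}$ gives $\varphi U=U'$. For each orbit of components, fix a point $\xi$ in one of them. For every $U$ in that orbit, let $c_U\in U$ be the sum of the points of $[\xi]\cap U$. Then $\varphi c_U=c_{\varphi U}$.

Write $X'$ as a finite union of polyhedral cones. Apply the induction hypothesis to the restrictions of the $\varphi$ to these cones, their inverses, and the identity maps of the proper faces of all $\bar U$. Then subdivide each $\bar U$ by joining $c_U$ to the cones in its boundary. This gives the required fan. Choose generators on each orbit of rays by the summation used for $c_U$. ∎

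**Lemma 2.5** *In Lemma 2.4, suppose that the span of each cone carries an inner product, compatible with passage to faces and preserved by $\Psi$. Then there is a mapping $W$ from $X$ to a Euclidean space that is constant on classes and is a linear isometry on each cone of a finite subdivision.*

**Proof** Subdivide barycentrically, using sums of generators as the new generators. Color each new generator by the dimension of the cone it came from. The generators of any cone now have distinct colors, and $\Psi$ preserves colors. Subdivide barycentrically once more. Distinct generators of one cone are inequivalent, since they come from cones of different dimensions.

Suppose that $e,f$ span a cone, that $e',f'$ span a cone, and that $e\sim e'$ and $f\sim f'$. These generators come from cones $\sigma\subset\tau$ and $\sigma'\subset\tau'$ of the first subdivision, say. A map $\varphi$ sending $f$ to $f'$ sends $\tau$ onto $\tau'$. Since $\sigma$ and $\sigma'$ have the same colors, it also sends $e$ to $e'$. Hence the distance between $e$ and $f$ depends only on their classes.

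Form a simplicial complex whose vertices are an apex $o$ and the classes of generators. Each cone contributes the simplex spanned by $0$ and its generators, with $0$ corresponding to $o$. We have just shown that the edge lengths are consistent.

Apply Lemma 2.3, and translate so that $o$ is sent to $0$. Near $o$ the resulting mapping is positively homogeneous. Extend this germ homogeneously and compose it with $\sum\lambda_ee\mapsto\sum\lambda_e[e]$. This gives $W$. ∎

## 3. Lifting theorem

**Lemma 3.1** *$M$ has a lift if and only if it has a folding. A lift of size $m$ gives a folding with at most $2^m$ pieces.*

**Proof** Let $(K,F)$ be a lift, and let $R$ be the square root of the symmetric part of the matrix of $F$. Condition (1.2) says that $\nu=(v,0)-Fu$ is normal to $K$ at $u$. Any two solutions satisfy
$$\langle\Delta x,\Delta v\rangle=\|R\Delta u\|^2+\langle\Delta u,\Delta\nu\rangle,\qquad\langle\Delta u,\Delta\nu\rangle\ge0.\tag{3.1}$$
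Therefore $w(x,v)=Ru$ is well defined on $G$.

For a face of $K$, consider the pairs $(u,v)$ with $u$ in that face and $\nu$ normal to $K$ along the whole face. They form a polyhedron on which $\langle\Delta u,\Delta\nu\rangle=0$. The projections of these polyhedra cover $G$, and $w$ is affine on each projection. Thus $w$ is a folding, and $K$ has at most $2^m$ nonempty faces.

Conversely, let $w$ be a folding and put $\ell=q-\|w\|^2$. For $a=(x,v)\in G$, let $u_a=(x,v,w(a),\ell(a))$. By Lemma 2.2 these points form a finite union of polyhedra, so their closed convex hull $K$ is a polyhedron. The affine mapping
$$F(x,y,\omega,t)=(y/2,\,-x/2,\,\omega,\,1/2)$$
is monotone. For $a=(x,v)$ and $b$ in $G$, direct expansion gives
$$2\langle Fu_a-(v,0),\,u_b-u_a\rangle=q(a-b)-\|w(a)-w(b)\|^2\ge0.\tag{3.2}$$
Hence $u_a$ satisfies (1.2). The mapping represented by $(K,F)$ contains $M$ and is monotone by (3.1). By maximality it equals $M$. ∎

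**Remark 3.1** Taking $w=0$ and $\ell=q$ in (3.2) proves Special Case (3). For $n=1$, every polyhedral $M$ has a lift: its graph is a polygonal line, and signed arclength measured by $\sqrt q$ is a folding.

In the next lemma, $G=P_1\cup\dots\cup P_m$ with nonempty polyhedra $P_i$. A pair $(a,h)$ is *admissible* if $a\in P_i$ and $h\in\operatorname{rec}P_i$ for some $i$.

**Lemma 3.2** *Suppose that $G$ and $G^\infty$ have finite null diameter. Suppose also that a real function $\beta$ on admissible pairs satisfies:*

*(B1) $\beta(a,h)-\beta(b,h)=q(a-b,h)$ for $a,b\in P_i$ and $h\in\operatorname{rec}P_i$;*

*(B2) $\beta(a,h)=\beta(a',h')$ whenever $a+sh$ and $a'+sh'$ are joined by a null chain for every $s\ge0$.*

*Then $M$ has a folding.*

**Proof** *Step 1: collapsing null directions.* Let $V_i=\operatorname{span}(P_i-P_i)$. By monotonicity, $q$ is positive semidefinite on $V_i$. Let $N_i$ be its kernel there. Put
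$$\hat P_i=\{(ta,t):a\in P_i,\ t>0\}\cup(\operatorname{rec}P_i\times\{0\}).$$
Let $\pi_i$ be the quotient map of $\operatorname{span}\hat P_i$ by $N_i\times\{0\}$, and put $C_i=\pi_i\hat P_i$. The height $t$ is well defined on $\operatorname{span}C_i$. On its subspace $\{t=0\}$, the form $q$ induces a positive definite form $g$. Place the cones $C_i$ in independent subspaces and let $X$ be their union.

On the span of $\hat P_i\cap\hat P_j$, the maps $\pi_i$ and $\pi_j$ have the same kernel, consisting of the vectors $(h,0)$ in that span with $q(h)=0$. Thus
$$\pi_i\hat a\mapsto\pi_j\hat a,\qquad\hat a\in\hat P_i\cap\hat P_j,\tag{3.3}$$
is a linear bijection between polyhedral cones. It preserves $t$ and $g$.

*Step 2: finiteness of the identifications.* The slice of $\bigcup_i\hat P_i$ at height $t$ is $tG$ for $t>0$ and $G^\infty$ for $t=0$. Let $N$ bound the null diameters of all these slices.

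Suppose that a composition of maps (3.3) sends $\pi_i\hat a$ to $\pi_j\hat b$. Two points of one $\hat P_k$ with the same image form a null pair in their slice. Hence $\hat a$ and $\hat b$ are joined by a null chain, which we may take of length at most $N$.

Each link is a segment in the slice. It splits into at most $m$ subsegments, each lying in some $\hat P_k$, and $\pi_k$ is constant on that subsegment. So at most $Nm+1$ maps (3.3) suffice to send $\pi_i\hat a$ to $\pi_j\hat b$.

The compositions of at most $Nm+1$ such maps therefore form a gluing system $\Psi$. Take the fan of Lemma 2.4. Each of its cones lies in some $C_i$.

*Step 3: inner products.* Rescale the generators of positive height to have height $1$. Within a cone of the fan, let $e,f$ denote such generators, and let $r,r'$ denote generators of height $0$. Write $e=\pi_i(a,1)$ and $r=\pi_i(h,0)$ with $a\in P_i$ and $h\in\operatorname{rec}P_i$. Define a symmetric bilinear form on the span of the cone by
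$$B(e,f)=-\tfrac12g(e-f),\qquad B(r,r')=g(r,r'),\qquad B(e,r)=\beta(a,h).$$
By Step 2 and (B2), the last value is independent of the representatives and is preserved by $\Psi$. The other two values are also preserved.

The subspace $\{t=0\}$ of this span is generated by the differences $e-f$ and the vectors $r$. Polarization and (B1) show that $B=g$ on it. Consequently, for one sufficiently large $\Lambda$, all the forms $B+\Lambda\,t\otimes t$ are positive definite.

Lemma 2.5 now gives a mapping $W$. Define $w(a)=W(\pi_i(a,1))$ for $a\in P_i$. This is independent of $i$. On each of finitely many polyhedra covering $P_i$, the mapping $w$ is affine and
$$\|w(a)-w(b)\|^2=g(\pi_i(a-b,0))=q(a-b).\qquad∎$$

**Theorem 3.1** *A maximal monotone mapping $M$ of $\mathbb R^n$ has a lift if and only if it is polyhedral and satisfies both of the following conditions.*

*(C1) $G$ and $G^\infty$ have finite null diameter.*

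*(C2) There is a Lipschitz function $\ell:G\to\mathbb R$ such that $q(a)-q(b)=\ell(a)-\ell(b)$ for every null pair $a,b$.*

**Proof** Suppose that $M$ has a lift. By Lemma 3.1 it has a folding $w$, say with $k$ pieces, and is polyhedral. By Lemma 2.2, $w$ is constant on null segments, and $\ell=q-\|w\|^2$ is piecewise affine, hence Lipschitz. This gives (C2).

A null chain traces a path in one fiber of $w$. That fiber is a union of at most $k$ closed convex sets, in each of which every pair is null. The endpoints are therefore joined by a null chain of length at most $k$.

Since $w$ is Lipschitz, $w^\infty(h)=\lim_{s\to\infty}w(a+sh)/s$ does not depend on the choice of an admissible pair $(a,h)$. It is a folding of $G^\infty$, so the same argument applies to that graph. This gives (C1).

Conversely, assume that $M$ is polyhedral and satisfies (C1) and (C2). The function $\Gamma=q-\ell$ is constant along null chains. For admissible $(a,h)$, put
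$$\beta(a,h)=\limsup_{s\to\infty}\frac{\Gamma(a+sh)-s^2q(h)}{2s}=q(a,h)-\liminf_{s\to\infty}\frac{\ell(a+sh)}{2s}.$$
Because $\ell$ is Lipschitz, the last term is finite and independent of $a$. This proves (B1). Also $q(h)=\lim\Gamma(a+sh)/s^2$, so $\beta(a,h)$ is determined by the function $s\mapsto\Gamma(a+sh)$. This proves (B2). Lemmas 3.2 and 3.1 give a lift. ∎

**Theorem 3.2** *Let $M$ be a polyhedral maximal monotone mapping of $\mathbb R^n$. If $M$ or $M^{-1}$ is strongly monotone, then $M$ has a lift. In particular, every piecewise affine inverse-strongly monotone mapping of $\mathbb R^n$ has a lift.*

**Proof** Interchanging $x$ and $v$ preserves foldings, so we may assume that $M$ is strongly monotone. Then so is $G^\infty$. In both graphs, the null pairs are exactly the pairs with equal first components. Thus both have finite null diameter, and it remains to construct $\beta$.

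Fix $y$. Let $(a,h)$ and $(a',h')$ be admissible, where $a=(x,v)$, $a'=(x',v')$, $h=(y,\zeta)$ and $h'=(y,\zeta')$. Monotonicity gives
$$\langle x-x'+(s-s')y,\ v-v'+s\zeta-s'\zeta'\rangle\ge0,\qquad s,s'\ge0.$$
If $x=x'$, divide by $s-s'$, let $s'\to s>0$ from both sides, and then let $s\to0$. For arbitrary $x,x'$, let $s=s'\to\infty$. These two limits give
$$x=x'\ \Rightarrow\ \langle y,v\rangle=\langle y,v'\rangle,\qquad\text{and}\qquad\langle x-x',\zeta-\zeta'\rangle\ge0.\tag{3.4}$$

Let $D_i$ be the projection of $P_i$ on the first factor, and let $I=\{i:y\in\operatorname{rec}D_i\}$. For $i\in I$ there is $\zeta$ with $(y,\zeta)\in\operatorname{rec}P_i$. Assign to an oriented segment $[x,x']\subset D_i$ the number $\langle x'-x,\zeta\rangle$. The inequality in (3.4), used in both orders, shows that this number is independent of $i$ and $\zeta$.

We thus obtain an integral along polygonal paths in $\bigcup_{i\in I}D_i$. It is unchanged when a path is translated by $sy$ with $s\ge0$.

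This integral vanishes on closed paths. Indeed, translate a closed path so far that its convex hull misses every $D_j$ with $j\notin I$. The hull lies in $\operatorname{dom}M$, which is closed and hence convex. The path is a sum of boundaries of triangles in the hull. Each triangle can be cut into convex polygons lying in single sets $D_i$ with $i\in I$, and the integral around each polygon is zero.

Hence there is a function $\chi_y$ with $\chi_y(x')-\chi_y(x)=\langle x'-x,\zeta\rangle$ on all the segments above. Put
$$\beta(a,h)=\tfrac12\big(\langle y,v\rangle+\chi_y(x)\big).$$
Then (B1) holds. By (3.4), $\beta$ depends only on $x$ and $y$, which gives (B2). Apply Lemmas 3.2 and 3.1. ∎

In particular, $M+\varepsilon I$ has a lift for every polyhedral $M$ and every $\varepsilon>0$. The next result shows that this can fail at $\varepsilon=0$. It uses the classical description of a circle rotation as a product of two reflections.

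**Theorem 3.3** *There is a convex piecewise linear-quadratic $f:\mathbb R^2\to\mathbb R$ such that:*

*(a) $\partial f$ has no lift;*

*(b) for $\varepsilon>0$, every lift of $\partial f+\varepsilon I$ has size at least $\frac14\log_2(1/\varepsilon)-3$, although its graph is a union of a fixed number of polyhedra.*

*There is also a piecewise affine monotone mapping $A:\mathbb R^3\to\mathbb R^3$ with no lift.*

**Proof** Write $x=(s,t)$ and $\theta=(\sqrt5-1)/2$. Let $c(s)$ be the projection of $s$ onto $[0,1]$. For an interval $J$ with midpoint $m_J$, put
$$h_J(s,t)=\big(|J|/2-|s-m_J|-|t|\big)_+.$$
Let $h_-=h_{[0,1]}$ and $h_+=h_{[0,\theta]}+h_{[\theta,1]}$. Define
$$f_0(s,t)=h_\pm(s,t)^2-h_\pm(s,0)^2+c(s)^2\qquad\text{for }\pm t\ge0.$$
This function is Lipschitz, and $c(s)^2-h_\pm(s,0)^2$ is piecewise affine.

Choose finitely many lines $L_j$, including $t=0$, that cut the plane into cells on which $h_\pm$ and $f_0-h_\pm^2$ are affine, the sign being that of $t$. The gradient jumps of $f_0$ are bounded. By the convexity test,
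$$f=f_0+\Lambda\sum_j\operatorname{dist}(\cdot,L_j)$$
is convex for large $\Lambda$.

Let $\varepsilon\ge0$, and suppose that $\partial f+\varepsilon I$ has a lift of size $m$. Take the folding $w$ from Lemma 3.1. By Lemma 2.2, it depends only on $x$. Using the gradients of the quadratic belonging to one closed cell, we obtain on that cell
$$\|\Delta w\|^2\le2(\Delta h_\pm)^2+\varepsilon\|\Delta x\|^2.\tag{3.5}$$

Let $J$ be one of the three intervals above, and let $s\in J$. In the corresponding half-plane, $(s,0)$ and $(2m_J-s,0)$ are joined by a level line of $h_\pm$ of length at most $\sqrt2$. By (3.5), the values of $w$ at these points differ by at most $\sqrt{2\varepsilon}$.

Reflecting in $[0,1]$ and then in $[0,\theta]$ or $[\theta,1]$ gives the rotation $s\mapsto s+\theta\pmod1$ of $[0,1)$. So one rotation step changes $w(s,0)$ by at most $3\sqrt\varepsilon$.

The projection of some piece of the folding contains $J_0\times\{0\}$, where $J_0\subset[0,1]$ is a closed interval of length $\delta\ge2^{-m}$. Since $f(s,0)-s^2$ is convex on $[0,1]$,
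$$\|w(s,0)-w(s',0)\|\ge|s-s'|,\qquad s,s'\in J_0.$$

Any $k\ge2$ consecutive points of an orbit meet every open arc of length $4/k$. To see this, choose a Fibonacci number $N\in(k/2,k]$. A reduced fraction with denominator $N$ approximates $\theta$ within $N^{-2}$, so the first $N$ points leave gaps shorter than $2/N$.

Starting from the left end of $J_0$, the orbit therefore enters its right half within $8/\delta$ steps. It follows that $\delta/2\le24\sqrt\varepsilon/\delta$, and hence
$$2^{-2m}\le48\sqrt\varepsilon.$$
This proves (a) and the bound in (b). The graphs in (b) are linear images of the graph of $\partial f$, so the number of polyhedra is fixed.

Finally, let $T_0$ be the Minty map of $\partial f$, and put $T(p,p_3)=(T_0p,0)$ on $\mathbb R^3$. For $U\in SO(3)$, let $A_U$ be the mapping with Minty map $UT$. By (2.1), a folding of $A_U$ would restrict on $p_3=0$ to a folding of $\partial f$. Thus no $A_U$ has a lift.

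The finitely many matrices $S_i$ of the pieces of $T$ are singular. By polar decomposition, for each $i$ some $U\in SO(3)$ makes $US_i$ positive semidefinite. Hence $\det(I+US_i)$ is a nonzero analytic function on the connected manifold $SO(3)$.

Choose $U$ for which all these determinants are nonzero. Since $\|S_i\|\le1$,
$$\langle p,(I+US_i)p\rangle\ge\tfrac12\|(I+US_i)p\|^2>0\qquad(p\ne0).$$
So $I+UT$ is strongly monotone and is a piecewise affine bijection. Therefore $A=A_U$ is single-valued, everywhere defined and piecewise affine. ∎

**Example 3.1** Condition (C2) cannot be omitted. With $c$ as above, let $d(t)=|t-c(t)|$ and
$$f(s,t)=(|s|+d(t))^2+s_+c(t)+c(t)^2+2(t-1)_+.\tag{3.6}$$
This function has six convex quadratic pieces with integer coefficients. Its normal derivative jumps by $4d(t)+c(t)$ across $s=0$, by $2|s|+s_+$ across $t=0$, and by $2|s|-s_+$ across $t=1$. Hence it is convex.

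A null pair of $\partial f$ lies over a point or over a segment on which $f$ is affine. Such segments lie in the V-shaped level lines of $|s|+d(t)$ in $t\ge1$ or $t\le0$. Any two graph points over one such line are joined by at most five null links. The horizon graph is that of $\partial(|s|+|t|)^2$, and the same reasoning applies to its square level lines. Thus (C1) holds.

Suppose that (C2) holds. Then $q-\ell$ takes the same value over $(s,1)$ and $(-s,1)$, and the same value over $(s,0)$ and $(-s,0)$. Let $s>0$ and use the gradients of the pieces in $0\le t\le1$. From $(s,0)$ to $(s,1)$ the value of $q$ increases by $2s+2$, while from $(-s,0)$ to $(-s,1)$ it increases by $2$. Both displacements in the graph are bounded independently of $s$, and so are the increments of $\ell$. This is impossible for large $s$. Therefore $\partial f$ has no lift.

## 4. Applications

We first consider quadratic programs. A representation (1.3) gives a lift with a symmetric matrix, which Lemma 3.1 does not provide. To obtain one we fold further.

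**Lemma 4.1** *Let $L_1,\dots,L_m$ be subspaces of $\mathbb R^N$, and let $0<\kappa<1$. There is a mapping $\Phi$ from $\mathbb R^N$ to a Euclidean space, linear and isometric on each cone of a finite fan, such that $\langle\Phi\xi,\Phi\xi'\rangle\ge\langle\xi,\xi'\rangle$ for all $\xi,\xi'$, and*
$$\langle\Phi(l+a),\Phi(l'+b)\rangle\ge\langle l,l'\rangle+\kappa\|a\|\|b\|\tag{4.1}$$
*for all $j$, all $l,l'\in L_j$ and all $a,b\in L_j^\perp$.*

**Proof** Put $\eta=\arccos\kappa$. In the unit sphere of each $L_j^\perp$, choose a finite net of angular mesh $\eta/3$. For each pair $c\ne c'$ in that net, attach a wedge $L_j\times S$ to $\mathbb R^N$ along $L_j+\mathbb R_+c$ and $L_j+\mathbb R_+c'$. Here $S$ is a planar sector of angle $\eta/3$.

Each boundary point of a wedge is attached to exactly one point of $\mathbb R^N$. So the identities and the compositions of at most two attaching maps or their inverses form a gluing system. Take $W$ from Lemmas 2.4 and 2.5, and let $\Phi$ be its restriction to $\mathbb R^N$. It preserves norms and is nonexpansive, so it does not decrease inner products.

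For nonzero $a,b\in L_j^\perp$, choose net points $c,c'$ within angle $\eta/3$ of $a,b$. Lay the three wedges $L_j\times\operatorname{cone}(a,c)$, $L_j\times S$ and $L_j\times\operatorname{cone}(c',b)$ side by side, omitting the middle one if $c=c'$. They form a convex wedge of angle at most $\eta$. On it, $W$ induces a norm-preserving nonexpansive mapping. This gives (4.1). ∎

**Theorem 4.1** *Let $f$ be a proper convex piecewise linear-quadratic function on $\mathbb R^n$. If $f$ is strongly convex, or finite and differentiable everywhere, then it has a representation (1.3). The function (3.6) has no such representation.*

**Proof** The last assertion follows from Example 3.1 and Special Case (2).

If $f$ is finite and differentiable, its gradient is piecewise affine and hence Lipschitz, so $f^*$ is strongly convex. By quadratic programming duality, the class (1.3) is closed under conjugation. We may therefore assume that $f$ is strongly convex. Working in the affine hull of its domain, we may also assume that the domain has interior.

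*Step 1: homogenization.* Let $C$ be the closed cone generated by $\operatorname{dom}f\times\{1\}$, and put
$$\hat f(x,t)=t^2f(x/t)+\Lambda t^2\qquad(t>0).$$
This is Lipschitz on bounded parts of $C\cap\{t>0\}$, so it extends continuously to $C$. On each full-dimensional cone $\sigma$ of a suitable simplicial fan, it equals $\frac12\langle H_\sigma\xi,\xi\rangle$ with $H_\sigma$ symmetric. For large $\Lambda$, all $H_\sigma$ are positive definite. The derivative jumps have the same signs as those of $f$, so $\hat f$ is strongly convex.

Lemma 2.5, with only identity gluings, gives a positively homogeneous piecewise linear $w$ on $C$ with $\|w\|^2=2\hat f$. We will modify $w$ so that
$$E_\sigma(a,b):=\langle w(a),w(b)\rangle-\langle H_\sigma a,b\rangle\ge0\qquad(a\in\sigma,\ b\in C)\tag{4.2}$$
for every full-dimensional $\sigma$. Call $e\in C$ *bad* if (4.2) fails at pairs arbitrarily close to $(e,e)$. The bad set is closed. By homogeneity, (4.2) holds if this set is empty.

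*Step 2: the bad set.* Refine the fan so that $w$ is linear on its cones. Let $e$ lie in the relative interior of a cone $\rho$, and let $\sigma,\tau\supset\rho$ be full-dimensional cones. Then $E=E_\sigma$ is bilinear on $\sigma\times\tau$ and vanishes on $\sigma\times\rho$. For $e'\in\rho$ and $b\in\tau$,
$$E(e',b)=\langle H_\tau e'-H_\sigma e',b\rangle\ge0,$$
because $H_\sigma e'$ is a subgradient at $e'$ and $\langle H_\tau e',b\rangle$ is the directional derivative.

Thus $\tau_0=\{b\in\tau:E(e,b)=0\}$ is a face containing $\rho$. It is independent of the relative interior point $e$, and $E$ vanishes on $\rho\times\tau_0$.

We claim that $e$ is not bad if and only if
$$E\ge0\text{ on }\sigma\times\tau_0\quad\text{for all such }\sigma,\tau.\tag{4.3}$$
Necessity follows from $E(e+\delta a,e+\delta b)=\delta^2E(a,b)$ on $\sigma\times\tau_0$. For sufficiency, each generator $b$ of $\tau$ outside $\tau_0$ satisfies $E(a,b)>0$ for $a$ near $e$. Consequently, the bad set is a union of cones of the fan.

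*Step 3: lowering its dimension.* Let $\rho$ be a bad cone of largest dimension, possibly $\{0\}$, and keep the notation of Step 2. Decompose $a\in\sigma$ and $b\in\tau_0$ as
$$a=a_0+a_1,\qquad b=b_0+b_1.$$
Here $a_0,b_0\in\operatorname{span}\rho$, while $a_1,b_1$ are orthogonal to $\rho$ for $H_\sigma,H_\tau$, respectively. Write $|a_1|,|b_1|$ for the corresponding norms, and extend $w$ linearly from $\rho$ to its span. By Step 2,
$$E(a,b)=E(a_1,b_1),\qquad\langle H_\sigma a,b\rangle=\langle w(a_0),w(b_0)\rangle+\langle H_\sigma a_1,b_1\rangle.\tag{4.4}$$

There is $\kappa\in(0,1)$ such that
$$E(a,b)<0\quad\Longrightarrow\quad\langle H_\sigma a_1,b_1\rangle\le\kappa|a_1||b_1|.\tag{4.5}$$
Otherwise, normalized pairs with $E<0$ have a limit $(a_1,b_1)$ with $|a_1|=|b_1|=1$ and $\langle H_\sigma a_1,b_1\rangle\ge1$. For small $\delta>0$, put $a=e+\delta a_1\in\sigma$ and $b=e+\delta b_1\in\tau_0$. Then
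$$\hat f(b)-\hat f(a)-\langle H_\sigma a,b-a\rangle=\delta^2\big(1-\langle H_\sigma a_1,b_1\rangle\big)\le0.$$
Strong convexity gives $a=b$, and the approximating pairs show that this point is bad. It lies in the relative interior of a cone strictly containing $\rho$, a contradiction.

Choose one $\kappa$ for all these $\rho,\sigma,\tau$. Apply Lemma 4.1 to the subspaces $\operatorname{span}w(\rho)$, and replace $w$ by $\Phi\circ w$. This preserves $\|w\|$ and does not decrease any $E_\sigma$.

By (4.1), (4.4) and (4.5), the new $E_\sigma$ is nonnegative on $\sigma\times\tau_0$. At each relative interior point of $\rho$, the faces in (4.3) for the refined fan lie in the old faces $\tau_0$. Hence these points are no longer bad. The dimension of the bad set has dropped, and after finitely many repetitions it is empty.

*Step 4: the program.* Let $\hat K$ be the polyhedral cone generated by the graph of $w$. If $(\xi,y)\in\hat K$, then $\xi=\sum b_i$ and $y=\sum w(b_i)$ with $b_i\in C$. Choosing $\sigma\ni\xi$ and summing (4.2), we get
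$$\langle w(\xi),y\rangle\ge\langle H_\sigma\xi,\xi\rangle=\|w(\xi)\|^2.$$
Hence $\|y\|\ge\|w(\xi)\|$, with equality for $y=w(\xi)$. Therefore
$$f(x)=\min\{\tfrac12\|y\|^2-\Lambda:(x,1,y)\in\hat K\}.\qquad∎$$

Our second application concerns nonexpansive mappings. Say that $T:\mathbb R^n\to\mathbb R^n$ has an *absolute value representation* if, for some $m$ and some affine nonexpansive mapping $S$ of $\mathbb R^{n+m}$,
$$y=Tp\iff(y,s)=S(p,|s|)\text{ for some }s\in\mathbb R^m.\tag{4.6}$$
Here $|s|$ is taken coordinatewise. Related implicit equations define the Lipschitz bounded equilibrium networks of [13].

**Theorem 4.2** *A nonexpansive $T:\mathbb R^n\to\mathbb R^n$ has an absolute value representation if and only if the mapping $M$ with Minty map $T$ has a lift. Every piecewise affine $T$ with Lipschitz constant less than $1$ has such a representation. Some piecewise affine nonexpansive mapping of $\mathbb R^2$ has none.*

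**Proof** Let $S$ be affine and nonexpansive with matrix $S_0$, and put $R=(I-S_0^{\mathsf T}S_0)^{1/2}$. Any two solutions of $(y,s)=S(p,|s|)$ satisfy
$$\|\Delta p\|^2-\|\Delta y\|^2=\|R(\Delta p,\Delta|s|)\|^2+\big(\|\Delta s\|^2-\|\Delta|s|\|^2\big).\tag{4.7}$$
The last term is nonnegative, and it vanishes when both vectors $s$ lie in one orthant. Thus (4.6) makes $w=\frac12R(p,|s|)$ a well-defined folding, and $M$ has a lift.

Conversely, take a lift with $K=\{u:Du\ge d\}$. Condition (1.2) means that, for some $\lambda$ and $\omega$,
$$Fu-(v,0)=D^{\mathsf T}\lambda,\qquad\omega=Du-d,\qquad\lambda,\omega\ge0,\quad\langle\lambda,\omega\rangle=0.$$
The first two equations alone imply $\langle\Delta x,\Delta v\rangle+\langle\Delta\omega,\Delta\lambda\rangle\ge0$. On their solutions,
$$(x+v,\ \omega+\lambda)\mapsto(x-v,\ \omega-\lambda)$$
is therefore a well-defined affine nonexpansive mapping of an affine subspace. Compose it with the metric projection onto that subspace to obtain $S$.

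Under complementarity, $s=\omega-\lambda$ satisfies $|s|=\omega+\lambda$. So the equation in (4.6) has a solution with $y=Tp$ for every $p$. By (4.7), no other $y$ is possible.

If $T$ is piecewise affine with Lipschitz constant less than $1$, then $M$ is polyhedral and is strongly monotone by (2.1). Theorem 3.2 applies. The Minty map of $\partial f$ in Theorem 3.3 gives the last assertion. ∎
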